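\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\av}{\operatorname{av}_i}

\title{\bf Multiply Robust Inference for Mediation with Continuous Treatments:\\ The Exact Trade-off between Smoothness and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural direct and indirect effects of a continuous treatment are contrasts of a mediated response surface. Xu, Sani, Shpitser and Ghassami proved that a kernel estimator of this surface is asymptotically normal if three nuisance functions have three derivatives in the treatment and their estimation errors have small pairwise products. We weaken both requirements and determine how one can be traded against the other. Let the treatment have dimension $d$, the surface have smoothness $s$, and the nuisance functions have smoothness $\beta\in[0,s]$ in the treatment, where $\beta=0$ allows discontinuous functions. Our estimator is asymptotically normal, with the variance of Xu et al., whenever any two nuisance functions lie in given classes with entropy exponent below $2+d(2/s-1/\beta)_+$. The third needs no model and no convergence rate. This threshold is sharp, and it moves past the Donsker boundary exactly when $\beta>s/2$. These results follow from a finite-sample remainder bound that also covers the product-rate conditions, and that gives the minimax rate up to constants for every profile of nuisance approximation errors.
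\end{abstract}

\section{Introduction}

Mediation analysis separates the effect of a treatment into a part that passes through a mediator and a part that does not \citep{rg,pearl}. For a binary treatment, \citet{tts} gave an estimator built from an outcome regression, a mediator density and a propensity score. It is consistent when any two of the three are correctly specified.

\citet{xu} extended this estimator to continuous treatments by kernel smoothing, as \citet{cl} had done for the dose-response curve. Their main theorem gives asymptotic normality at the rate $\sqrt{nh^d}$, where $h$ is the bandwidth. It assumes that the nuisance functions have three derivatives in the treatment, and that each product of two nuisance errors is $o_p\{(nh^d)^{-1/2}\}$. \citet{zenati} avoid the mediator density and allow an inconsistent nuisance estimator. They also assume three derivatives and product rates, so the partner of an inconsistent estimator must converge faster than the estimator of the effect itself. For the dose-response curve, \citet{kennedy} and \citet{tw} obtain a smoothing bias that depends only on the curve, again under product-rate conditions. Such conditions have been relaxed in H\"older models by higher-order influence functions \citep{bk,zlz}, and in reproducing kernel Hilbert spaces by two-stage regression \citep{kw}. These methods rely on the particular structure of the class.

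More is known for parameters that can be estimated at the root-$n$ rate. \citet{hw} use balancing weights to dispense with a rate for the Riesz representer when the regression lies in a Donsker class. \citet{bcnz} show, in approximately sparse partially linear models, that root-$n$ estimation is possible exactly when one of two sparsity indices exceeds $1/2$. Both conditions correspond to an entropy exponent below $2$. For general classes, \citet{gycf} and \citet{gu} remove the first-order effect of the stochastic error of a nuisance learner, and \citet{hs} study the sharp minimax risk with two learners. The estimands in these papers are pathwise differentiable and involve two nuisance functions. Smoothness in the treatment plays no role there.

In this paper we show that smoothness in a continuous treatment can compensate for complexity in the covariates, and we find the exact rate of exchange. Theorem~\ref{thm:main} gives asymptotic normality under a remainder condition that is implied by the product-rate conditions of \citet{xu} and is much weaker. One version of our estimator has exactly their asymptotic representation. A second version has the same variance and needs no smoothness of any nuisance function. Theorem~\ref{thm:minimax} gives a matching lower bound.

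For illustration, take a scalar treatment and $h\asymp n^{-1/5}$. Suppose that two nuisance functions lie in classes with $\epsilon$-entropy of order $\epsilon^{-p}$ and that no rate is available for the third. With three derivatives in the treatment, the usual learning rate for the first two is $n^{-1/(p+7/3)}$, so the product-rate conditions call for $p\le1/6$. We need only $p<5/2$. If the nuisance functions are merely measurable in the treatment, we need $p<2$. Neither threshold can be raised.

The gain comes from using a different bandwidth at each level of complexity. Fine corrections to a nuisance function are numerous but small. They can be checked on a wide window of treatment values, where there are more data, because the smoothing bias is multiplied by their size. To impose all these checks together we use defensive forecasting \citep{vts}, in a form close to online multivalid learning \citep{gupta}. We also use chaining along sets of doubly exponential size \citep{talagrand}, a device of \citet{catoni} for unbounded outcomes, and the idea of smoothing the target rather than the nuisance functions \citep{kennedy,tw}. The lower bound combines the sign mixtures of \citet{robins} and \citet{bkw} with the random codebooks of \citet{wyner}.

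Section~\ref{sec:med} states the model and recalls the existing theorem. Section~\ref{sec:est} constructs the estimator, Section~\ref{sec:asy} gives the results, and Section~\ref{sec:disc} discusses their limits. The proofs follow in the Supplementary Material.

\section{Mediation Analysis}\label{sec:med}

We observe $n$ independent copies of $O=(X,A,M,Y)$. The treatment $A$ takes values in $\mathbb R^d$, the covariates $X$ and the mediator $M$ are Euclidean vectors, and $Y$ is real. Let $\mu$ be the law of $X$, let $\pi(t,x)$ be the density of $A$ given $X=x$, and let $\alpha(t,m,x)$ be the density of $M$ given $A=t,X=x$ with respect to a known probability measure $\nu$. Let $\gamma(t,m,x)$ and $\sigma^2(t,m,x)$ be the conditional mean and variance of $Y$. Put $\lambda=1/\pi$ and $q=\pi\alpha$. The three nuisance functions are $\gamma$, $\alpha$ and $\lambda$.

Under consistency, sequential exchangeability and positivity \citep[Assumption~1]{xu}, the mean $\E[Y^{(a,M^{(a')})}]$ equals
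\begin{equation}\label{eq:psi}
\psi_0(a,a')=\iint\gamma(a,m,x)\,\alpha(a',m,x)\,d\nu(m)\,d\mu(x).
\end{equation}
The natural direct and indirect effects are $\psi_0(a,a')-\psi_0(a',a')$ and $\psi_0(a,a)-\psi_0(a,a')$. We take \eqref{eq:psi} as the estimand and fix interior treatment values $a$ and $a'$, which may be equal. Let $\cU_c=c+[-2,2]^d$; the size of this cube is a choice of units. The H\"older norm of order $\beta>0$ bounds the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older constant, with exponent $\beta-\lceil\beta\rceil+1$, of the highest of them.

\begin{assumption}[Regularity Conditions]\label{as:reg}
For known constants $C_0\ge1$, $s>0$ and $\beta\ge0$:
\begin{enumerate}
\item $q\le C_0^2$ and $\E[Y^2\mid A,M,X]\le C_0^2$. For $t\in\cU_a\cup\cU_{a'}$, both $\pi$ and $\alpha$ lie in $[1/C_0,C_0]$.
\item The surface $\psi_0$ has H\"older norm of order $s$ at most $C_0$ on $\cU_a\times\cU_{a'}$.
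\item If $\beta>0$, then for every $(m,x)$ the H\"older norms of order $\beta$ of $q(\cdot,m,x)$ on $\cU_a$ and on $\cU_{a'}$, and of $(q\gamma)(\cdot,m,x)$ on $\cU_a$, are at most $C_0$.
\end{enumerate}
\end{assumption}

When $\beta=0$, formula \eqref{eq:psi} determines the surface almost everywhere, and $\psi_0$ denotes its continuous version.

\subsection{Estimating Natural Direct and Indirect Effects}

Let $K_h(t)=h^{-d}\prod_{l=1}^dk(t_l/h)$, let $N=nh^d$, and let $\eta_0(x)=\int\gamma(a,m,x)\alpha(a',m,x)\,d\nu(m)$. The estimator of \citet{xu} is a cross-fitted average of
\begin{equation}\label{eq:old}
\begin{aligned}
&K_h(A-a)\frac{\alpha(a',M,X)}{q(a,M,X)}\{Y-\gamma(a,M,X)\}\\
&\qquad+K_h(A-a')\lambda(a',X)\{\gamma(a,M,X)-\eta_0(X)\}+\eta_0(X),
\end{aligned}
\end{equation}
with estimates in place of $\gamma,\alpha,\lambda$. Their Assumption~3 implies our Assumption~\ref{as:reg} with $s=\beta=3$. Their Assumptions~4 and~5 require that the $L_2$ errors of the three estimates at $a$ and $a'$ tend to zero, and that the product of the errors for any two different nuisance functions be $o_p(N^{-1/2})$. Their Theorem~1 concludes that the estimator equals the average of \eqref{eq:old} up to $o_p(N^{-1/2})$. Under third-moment conditions it is asymptotically normal, with bias of order $h^2$ and variance $V/N$, where
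\begin{equation}\label{eq:V}
V=\Big(\int k^2\Big)^d\iint\Big[\frac{\alpha(a')^2\sigma^2(a)}{q(a)}+\lambda(a')\alpha(a')\{\gamma(a)-\eta_0\}^2\Big]d\nu\,d\mu .
\end{equation}
Here the arguments $m$ and $x$ are suppressed.

\section{Continuous-Treatment Mediation Analysis}\label{sec:est}

Split the sample into a fixed number $L\ge4$ of folds of size $n_0=n/L$. We treat two versions of the estimator together, indexed by a radius $r$. The \emph{point version}, $r=0$, uses the nuisance functions at $a$ and $a'$ only. The \emph{window version}, $r=h$, uses them on windows around these values.

\begin{assumption}[Kernel and Bandwidth]\label{as:ker}
We have $\int k=1$, $\int u^ik(u)\,du=0$ for integers $1\le i<s$, $\int(1+|u|^s)|k(u)|\,du<\infty$, $\int k^2<\infty$, and $n_0^{-1/d}\le h\le1$. In the point version, $\beta\ge s$. In the window version, $k$ is bounded and vanishes outside $[-1,1]$.
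\end{assumption}

Let $\omega$ be the uniform law on $[-r,r]^d$, which is a point mass if $r=0$. Put $Q=\omega\otimes\nu\otimes\mu$, and let $\|\cdot\|$ be the norm of $L_2(Q)$. A subscript $c\in\{a,a'\}$ denotes recentering, as in $\gamma_c(t,m,x)=\gamma(c+t,m,x)$. A function of $(t,m,x)$ is read as a function of $(t,O)$ by setting $m=M$ and $x=X$. For a function $F(t,O)$ define
\[
\begin{array}{lll}
\text{point version:}&k_*=1,&\cK^cF=K_h(A-c)\,F(0,O),\\[2pt]
\text{window version:}&k_*(t)=(2h)^dK_h(t),&\cK^cF=(2h)^{-d}\,I(\|A-c\|_\infty\le h)\,F(A-c,O).
\end{array}
\]
Write $[f]=\int k_*f\,d\omega$ for the kernel average over $t$, and $\nu(f)=\int f\,d\nu$ for the integral over $m$. The oracle score is
\begin{equation}\label{eq:phi}
\varphi=\cK^a\{w(Y-\gamma_a)\}+\cK^{a'}\{v([\gamma_a]-\eta)\}+[\eta],
\end{equation}
where $w=k_*[\alpha_{a'}]/q_a$, $v=k_*\lambda_{a'}$ and $\eta=\nu([\gamma_a]\alpha_{a'})$. In the point version, \eqref{eq:phi} is exactly \eqref{eq:old}.

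\begin{assumption}[Working Models]\label{as:lib}
For each $\theta\in\{\gamma,\alpha,\lambda\}$, the analyst supplies nonempty finite sets $\cF_{\theta,0}\subset\cF_{\theta,1}\subset\cdots$ of functions of $(t,m,x)$, $t\in[-1,1]^d$, with $\log|\cF_{\theta,j}|\le C_02^j$. Candidates for $\gamma$ take values in $[-C_0,C_0]$, and the others in $[1/C_0,C_0]$. Candidates for $\lambda$ do not depend on $m$.
\end{assumption}

These sets may contain nets of function classes, fits from independent data, or both. We do not assume that they are correct.

\medskip\noindent\textbf{One bandwidth for each level.} Define
\begin{equation}\label{eq:delta}
b_j=\max\big\{r,\,(2^j/n_0)^{1/(2\beta+d)}\big\},\qquad\delta_j=\Big(\frac{2^j}{n_0b_j^d}\Big)^{1/2},\qquad J=\min\{j\ge0:\delta_j\ge1/2\}.
\end{equation}
Only the levels $0\le j\le J$ are used. Fix a bounded kernel $G$ on $[-1,1]^d$ that integrates to one and has vanishing moments of all positive orders below $\beta$, and put $G_b=b^{-d}G(\cdot/b)$. If $b_j=r$, set $\cK^c_j=\cK^c$. If $b_j>r$, set
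\[
\cK_j^cF=\int G_{b_j}(A-c-t)\,F(t,O)\,d\omega(t).
\]

\medskip\noindent\textbf{Forecasting routine.} The routine uses one fold to learn two functions $g_1^*,g_2^*$, bounded by a known constant $H$. It takes finite candidate sets $\cG_j$ with $\log|\cG_j|=O(2^j)$. It also takes residuals $R_{j,\iota}(f,g)$, $\iota=1,2$, each computed from one observation. For a known constant $\Lambda$, all bounded $f$ and all $|g|\le H$, these satisfy
\begin{equation}\label{eq:res}
\big|\E R_{j,\iota}(f,g)-\langle f,g_\iota^*-g\rangle_\varrho\big|\le\Lambda\delta_j\|f\|,\qquad\E R_{j,\iota}(f,g)^2\le\Lambda^2b_j^{-d}\|f\|^2 .
\end{equation}
Here $\langle f,g\rangle_\varrho=\int fg\varrho\,dQ$, and the unknown weight $\varrho$ lies between positive constants.

A \emph{test} is a tuple $\tau=(j,\iota,z,u,u')$ with $j\le J$, $\iota\in\{1,2\}$ and an integer $|z|\le J$. Each of $u,u'$ is either a member of $\cG_j$ or one of two symbols that stand for the current forecasts $g_1,g_2$. The test function $f_\tau$ is $2^z(u-u')$ clipped to $[-1,1]$. The initial weights $W_{\tau,0}$ are proportional to $2^{-j-|z|}(|\cG_j|+2)^{-2}$ and sum to one. Round $i=1,\dots,n_0$ has two steps.
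\begin{enumerate}
\item At each point $(t,m,x)$, choose forecasts $(g_{1,i},g_{2,i})\in[-H,H]^2$ such that, for $\iota=1,2$,
\begin{equation}\label{eq:vi}
(y-g_{\iota,i})\,\Phi_\iota\le0\quad\text{for all }|y|\le H,\qquad\text{where }\Phi_\iota=\sum_{\tau\text{ with index }\iota}W_{\tau,i-1}\,b_j^d\,f_\tau .
\end{equation}
\item Read the $i$th observation and set $W_{\tau,i}=W_{\tau,i-1}\exp(Z_{\tau,i}-Z_{\tau,i}^2/2)$, where
\[
Z_{\tau,i}=\frac{b_j^d}{6}\Big\{\frac{R_{j,\iota}(f_\tau,g_{\iota,i})}{\Lambda}-\int\nu(f_\tau^2)\,d\omega-\delta_j^2\Big\}.
\]
\end{enumerate}
The vector $\Phi=(\Phi_1,\Phi_2)$ is continuous in $g=(g_1,g_2)$. By Brouwer's theorem, the map sending $g$ to the projection of $g+\Phi$ on $[-H,H]^2$ has a fixed point, and every fixed point satisfies \eqref{eq:vi}. We take the lexicographically smallest one, which is a measurable choice. We write $\av$ for the average over rounds.

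\medskip\noindent\textbf{Estimation Procedure.} For each fold $I_\ell$, run the routine on the next three folds in cyclic order, as follows. The working models may be built from the remaining $L-4$ folds.

\emph{Pass 1} has targets $(\alpha_{a'},\lambda_{a'})$, weight $\varrho=\pi_{a'}$, candidates $\cF_{\alpha,j}\cup\cF_{\lambda,j}$, and residuals
\[
R_{j,1}=\cK_j^{a'}\{f-\nu(fg)\},\qquad R_{j,2}=\int\nu(f)\,d\omega-\cK_j^{a'}\{\nu(fg)\}.
\]
Put $\tilde\alpha=\av g_{1,i}$ and $\tilde\lambda=\av\nu(g_{2,i})$.

\emph{Pass 2} has targets $(\gamma_a,w^\dagger)$ and weight $\varrho=q_a$, where
\[
w^\dagger=k_*[\alpha^\dagger]/q_a,\qquad\alpha^\dagger=\tilde\alpha+\pi_{a'}\tilde\lambda(\alpha_{a'}-\tilde\alpha).
\]
The candidates are the members of $\cF_{\gamma,j}$ and the functions $k_*(\lambda_1/\alpha_1)[\tilde\alpha+\tilde\lambda(\alpha_2-\tilde\alpha)/\lambda_2]$ with $\alpha_1,\alpha_2\in\cF_{\alpha,j}$ and $\lambda_1,\lambda_2\in\cF_{\lambda,j}$. The residuals are
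\[
R_{j,1}=\cK_j^a\{f(Y-g)\},\qquad R_{j,2}=\nu([f][\tilde\alpha])+\cK_j^{a'}\big\{k_*\tilde\lambda\big([f]-\nu([f]\tilde\alpha)\big)\big\}-\cK_j^a\{fg\}.
\]
Call the forecasts $(\hat\gamma_i,\hat w_i)$, and put $\bar\gamma=\av\hat\gamma_i$.

\emph{Pass 3} works with functions of $(t,x)$ only. It has targets $(\eta^\dagger,v)$, where $\eta^\dagger=\nu([\bar\gamma]\alpha_{a'})$, and weight $\varrho=\pi_{a'}$. The candidates are $\nu([\bar\gamma]\alpha_1)$ and $k_*\lambda_1$ with $\alpha_1\in\cF_{\alpha,j}$ and $\lambda_1\in\cF_{\lambda,j}$. The residuals are
\[
R_{j,1}=\cK_j^{a'}\{f([\bar\gamma]-g)\},\qquad R_{j,2}=[f]-\cK_j^{a'}\{fg\}.
\]
Call the forecasts $(\hat\eta_i,\hat v_i)$.

Lemma~\ref{lem:ker} verifies \eqref{eq:res} for each pass, with $H$ and $\Lambda$ determined by $C_0$, $d$, $\beta$ and the kernels. The fitted score is
\[
\hat\varphi_\ell=\av\Big(\cK^a\{\hat w_i(Y-\hat\gamma_i)\}+\cK^{a'}\{\hat v_i([\bar\gamma]-\hat\eta_i)\}+[\hat\eta_i]\Big),
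\]
and the estimators of $\psi_0(a,a')$ and $V$ are
\[
\hat\psi=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\hat\varphi_\ell(O_i),\qquad\widehat V=\frac{h^d}n\sum_{\ell=1}^L\sum_{i\in I_\ell}\{\hat\varphi_\ell(O_i)-\hat\psi\}^2 .
\]

\section{Asymptotic Analysis}\label{sec:asy}

Constants in $\lesssim$ depend only on $C_0,d,s,\beta,L$, the kernels, and constants in the hypotheses of the statement at hand. We often write $\psi_0$ for $\psi_0(a,a')$.

Let $\varepsilon_{\theta,j}\le2C_0$ be numbers, nonincreasing in $j$, that bound the $L_2(Q)$ distance from $\theta_c$ to $\cF_{\theta,j}$. The bound is required at $c=a$ for $\gamma$, and at both $c=a$ and $c=a'$ for $\alpha$ and $\lambda$. The estimator does not use these numbers. Let $e_j$ be the \emph{median} and $\bar e_j$ the \emph{maximum} of $\varepsilon_{\gamma,j},\varepsilon_{\alpha,j},\varepsilon_{\lambda,j}$. Let $j_1$ be the first level $j\le J$ with $e_j\le\delta_j$, and $j_2$ the first with $\bar e_j\le\delta_j$. Each is set to $J$ if there is no such level. Define
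\begin{equation}\label{eq:Delta}
\Delta=\delta_{j_1}^2+\sum_{j_1\le j<j_2}\delta_je_j .
\end{equation}

\begin{assumption}[Convergence Rates]\label{as:rate}
As $n\to\infty$:
\begin{enumerate}
\item $h\to0$, $N\to\infty$ and $Nh^{2s}=O(1)$.
\item $\delta_{j_2}\to0$ and $\sqrt N\,\Delta\to0$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Remark on the interpretation of Assumption~\ref{as:rate}.} The numbers $\delta_{j_1}$ and $\delta_{j_2}$ are the median and the slowest of the three learning rates that the working models provide. A product-rate condition asks that $\delta_{j_1}\delta_{j_2}=o(N^{-1/2})$. We always have $\Delta\lesssim\delta_{j_1}\delta_{j_2}$. When the terms $\delta_je_j$ decay geometrically, $\Delta\asymp\delta_{j_1}^2$, whatever the slowest rate may be. If the working models are built from data, the finite-sample bound below holds for each fold conditionally on them, and part 2 need only hold in probability for each fold.\hfill$\diamond$

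\begin{assumption}[Conditions for the Central Limit Theorem]\label{as:clt}
$\E[|Y|^3\mid A,M,X]$ is bounded and $\int|k|^3<\infty$. As maps from $t$ into $L_2(\nu\otimes\mu)$, the functions $q,\gamma,\sigma^2$ have a Lebesgue point at $a$, and $q$ has one at $a'$.
\end{assumption}

The second sentence holds wherever these functions are continuous in $t$. By the Lebesgue differentiation theorem for Bochner integrals, it holds at almost every pair in $\cU_a\times\cU_{a'}$ with no continuity at all.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:reg}--\ref{as:lib}, either version satisfies $|\E\varphi-\psi_0|\lesssim h^s$, $\E\varphi^2\lesssim h^{-d}$ and
\begin{equation}\label{eq:main}
\E\Big|\hat\psi-\frac1n\sum_{i=1}^n\varphi(O_i)\Big|\lesssim\Delta+\delta_{j_2}\big(N^{-1/2}+h^s\big).
\end{equation}
If Assumption~\ref{as:rate} holds, then
\[
\sqrt{nh^d}\,(\hat\psi-\psi_0)=\sqrt{\frac{h^d}{n}}\sum_{i=1}^n\{\varphi(O_i)-\psi_0\}+o_p(1).
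\]
If Assumption~\ref{as:clt} holds as well, then $\sqrt{nh^d}\,(\hat\psi-\E\varphi)$ converges in law to $\mathcal N(0,V)$, with $V$ as in \eqref{eq:V}, and $\widehat V\to V$ in probability.

When $s=2$, the centering $\E\varphi$ can be replaced by $\psi_0+h^2B$ in the following cases, where $\nabla^2$ is the Laplacian and $k_2=\int u^2k(u)\,du$. In the window version, if $\psi_0$ is twice continuously differentiable, then $B=\frac12k_2\nabla^2\psi_0(a,a')$. In the point version, if $q$ and $q\gamma$ are twice continuously differentiable in $t$, then
\[
B=\frac{k_2}2\iint\Big[\frac{\alpha(a')}{q(a)}\nabla_t^2\big\{q(t)(\gamma(t)-\gamma(a))\big\}\big|_{t=a}+\lambda(a')\{\gamma(a)-\eta_0\}\nabla_t^2q(a')\Big]d\nu\,d\mu .
\]
\end{theorem}

The last expression is the bias constant derived in the supplement of \citet{xu}. If $V>0$ and $Nh^{2s}\to0$, Wald intervals with standard error $(\widehat V/N)^{1/2}$ are asymptotically valid. The next result shows that every case of the earlier theorem is covered, once a valid $C_0$ is supplied.

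\begin{proposition}\label{prop:old}
Suppose that Assumptions 2--6 of \citet{xu} hold at interior points $a,a'$, for nuisance estimates fitted on $L-4$ folds. Put these estimates, clipped to the stated ranges, in the sets $\cF_{\theta,0}$. Then all conclusions of Theorem~\ref{thm:main} hold for the point version with $s=\beta=2$.
\end{proposition}

Taking $L=4L'$ reproduces the training fraction of $L'$-fold cross-fitting. We now turn to multiple robustness, which \citet{xu} establish for consistency. Enumerate the step functions of $(m,x)$, or of $x$ for $\lambda$, that take rational values on finitely many rational boxes. Call the working models \emph{padded} if $\cF_{\theta,j}$ contains the first $2^j$ of these, clipped to the stated range. Padding is always possible after a small increase of $C_0$.

\begin{proposition}\label{prop:mr}
Let $\beta\le s$. Suppose that Assumptions \ref{as:reg}--\ref{as:lib}, \ref{as:rate}.1 and \ref{as:clt} hold with padded working models. Suppose that $\varepsilon_{\theta,j}\lesssim2^{-j/p}$ for some two of the three nuisance functions, where
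\[
0<p<p^*=2+d\Big(\frac2s-\frac1\beta\Big)_+,\qquad p^*=2\ \text{ if }\beta=0 .
\]
Then Assumption~\ref{as:rate}.2 holds, and with it all conclusions of Theorem~\ref{thm:main}.
\end{proposition}

The approximation condition holds if the function belongs to a class with sup-norm entropy $O(\epsilon^{-p})$ and the working model contains nets of that class. The analyst need not know which two models are correct. The third may be wrong in any way, and the variance is still $V$.

To state optimality, fix three nonincreasing sequences $\varepsilon_{\theta,j}\in[0,2C_0]$. For working models $\cF$, let $\mathcal P(\cF)$ be the set of laws that satisfy Assumption~\ref{as:reg} and obey these approximation bounds in the norm $\sup_{t\in[-1,1]^d}\|\cdot\|_{L_2(\nu\otimes\mu)}$. This norm dominates $\|\cdot\|$ for every $r$. Write $\Delta(h)$ for \eqref{eq:Delta} with $r=h$, and put
\[
\mathcal R_n=\inf_{n_0^{-1/d}\le h\le1}\big\{h^s+(nh^d)^{-1/2}+\Delta(h)\big\}.
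\]

\begin{theorem}\label{thm:minimax}
Let $0\le\beta\le s$.
\begin{enumerate}
\item For all $\cF$ satisfying Assumption~\ref{as:lib}, the window version with a suitable $h$ has $\sup_{\mathcal P(\cF)}\E|\hat\psi-\psi_0|\lesssim\mathcal R_n$.
\item Let $a\ne a'$, with units chosen so that $\cU_a$ and $\cU_{a'}$ are disjoint, and let $C_0$ exceed a constant depending on $d$. There is $c_*>0$, not depending on the three sequences, such that for every large $n$ some $\cF$ satisfying Assumption~\ref{as:lib} has
\[
\inf_{\tilde\psi}\sup_{P\in\mathcal P(\cF)}P\big(|\tilde\psi-\psi_0|\ge c_*\mathcal R_n\big)\ge1/4 .
\]
The infimum is over all estimators. The bound holds with scalar $X$ and binary $M$ and $Y$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:exp}
Let $0\le\beta\le s$, $e_j\asymp2^{-j/p}$ and $\bar e_j\asymp2^{-j/\bar p}$, with $0<p<\infty$ and $p\le\bar p\le\infty$. Then $n^{-1/D}\lesssim\mathcal R_n\lesssim n^{-1/D}\log n$, where
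\[
D=\max\Big\{2+\frac ds,\ \max_{p/(p+\bar p)\le y\le1/2}\Big((1-y)p+2y+d\min\Big\{\frac y\beta,\frac1s\Big\}\Big)\Big\}
\]
and the inner minimum is read as $1/s$ when $\beta=0$. If $\bar p=\infty$, then $D=2+d/s$ if and only if $p\le p^*$.
\end{proposition}

Thus, for $p>p^*$, there are classes over which no estimator attains the rate $n^{-s/(2s+d)}$ uniformly. For $d=1$ and $s=2$, the threshold is $p^*=2$ when $\beta\le1$ and $p^*=3-1/\beta$ when $1\le\beta\le2$. Above the threshold even a little smoothness matters. With $p=3$ and $\bar p=\infty$, the rates for $\beta=0,\frac12,2$ are $n^{-2/7}$, $n^{-4/13}$ and $n^{-1/3}$, up to a logarithm.

For $s=\beta=3$, the laws in our lower bound satisfy Assumption~3 of \citet{xu} with uniform constants, and $y=0$ gives $D\ge p$ when $\bar p=\infty$. Their rate $n^{-2/(4+d)}$ is therefore unattainable in their own model when $p>2+d/2$. Proposition~\ref{prop:mr}, with $s=\beta=2$, gives their conclusion for every $p<2+d/2$.

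\section{Discussion}\label{sec:disc}

Inference for the mediated response surface requires neither smooth nuisance functions nor a rate for all three of them. Smoothness in the treatment is still useful. Once it exceeds half the smoothness of the surface, it permits nuisance classes that are larger than the Donsker boundary allows.

The results have several limits. The procedure needs $C_0$ and a valid value of $\beta$, although $\beta=0$ is always valid in the window version. Its cost grows with the number of candidates, which is exponential for nets of nonparametric classes, so we make no claim of computational efficiency. The lower bound concerns the least favorable working models with given sizes and approximation errors, and these may depend on $n$. Particular classes can permit faster rates, as H\"older classes do through higher-order influence functions. Finally, we use one index $\beta$ for all three nuisance functions. We have not determined the exact rate with three different indices.

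\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

We begin with four lemmas. They concern the levels, the kernel operators, a single test, and the product of two forecast errors.

\begin{lemma}\label{lem:lev}
Put $T_j=\min(e_j,\delta_j)\min(\bar e_j,\delta_j)$. For levels at most $J$, the following hold.
\begin{enumerate}
\item[(a)] $b_j\le1$ and $\delta_j\le b_j^\beta$, with equality in the latter if $b_j>r$. If $\beta=0$, then $b_j=r$. For a constant $\vartheta>1$, $\vartheta\le\delta_{j+1}/\delta_j\le\sqrt2$.
\item[(b)] $e_{j_1}\lesssim\delta_{j_1}$ and $\bar e_{j_2}\lesssim\delta_{j_2}$.
\item[(c)] If $j_1<j_2$, one nuisance function, called the slow one, has $\varepsilon_{\theta,j_2-1}>\delta_{j_2-1}$. For $j_1\le j<j_2$, the larger of the other two errors is $e_j$, and $e_j\le\delta_j$.
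\item[(d)] $\max_jT_j\lesssim\Delta\lesssim\delta_0^2+\sum_{j<j_2}T_j$.
\item[(e)] For every $j$, $\delta_{j_2}\lesssim\delta_j+\bar e_j$ and $\Delta\lesssim\delta_j^2+e_j\bar e_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\kappa=\beta/(2\beta+d)$, definition \eqref{eq:delta} reads
\begin{equation}\label{eq:min}
\delta_j=\min\big\{(2^j/n_0)^\kappa,\ (2^j/(n_0r^d))^{1/2}\big\}.
\end{equation}
Consecutive ratios lie in $[2^\kappa,\sqrt2]$. Also $\delta_0\le1$, and $\delta_J<1$ if $J>0$. This gives (a) when $\beta>0$. When $\beta=0$, these facts and $n_0h^d\ge1$ show that the second term is the minimum for all $j\le J$, so $b_j=r$ and the ratio is $\sqrt2$.

Part (b) holds by definition, or because $\delta_J\ge1/2$. In (c), the slow function exists by the definition of $j_2$. For $j_1\le j<j_2$ its error exceeds $\delta_j\ge e_j$, so it is the largest of the three.

For (d), note that $T_j=\delta_j^2$ for $j<j_1$, and $T_j=\delta_je_j$ for $j_1\le j<j_2$. For $j\ge j_2$ we have $T_j\lesssim e_{j_2}\delta_{j_2}$. This is $O(\delta_{j_1}^2)$ if $j_1=j_2$, and $O(T_{j_2-1})$ otherwise. Both bounds follow from (a).

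For (e), if $j<j_2$ then $\delta_{j_2}\le\sqrt2\,\delta_{j_2-1}\le\sqrt2\,\bar e_j$. The terms $T_i$ with $i<j$ sum to $O(\delta_j^2)$. Those with $j\le i<j_2$ sum to $O(e_j\delta_{j_2-1})=O(e_j\bar e_j)$.
\end{proof}

\begin{lemma}\label{lem:ker}
Let $F=f_1+Yf_2$ for bounded functions $f_1,f_2$ of $(t,m,x)$, with $f_2=0$ if $c\ne a$. Put $\zeta=\|f_1\|+\|f_2\|$. Then
\[
\Big|\E\cK_j^cF-\int q_c(f_1+\gamma_cf_2)\,dQ\Big|\lesssim\delta_j\zeta,\qquad\E(\cK_j^cF)^2\lesssim b_j^{-d}\zeta^2 .
\]
For $\cK^c$, the first error is zero in the window version and $O(h^s\zeta)$ in the point version, and the second moment is $O(h^{-d}\zeta^2)$. Moreover, all three passes satisfy \eqref{eq:res}.
\end{lemma}

\begin{proof}
For the window operator, the substitution $A=c+t$ gives the mean exactly and bounds the second moment. If $b_j>r$, the mean is the stated integral with $q$ and $q\gamma$ replaced by their averages against $G_{b_j}$ around $c+t$. These averages stay inside $\cU_c$. By Taylor's theorem they differ from the values at $c+t$ by $O(b_j^\beta)=O(\delta_j)$, uniformly. The second moment follows from Jensen's inequality for $\omega$, Assumption~\ref{as:reg}.1 and $\int G_b^2\lesssim b^{-d}$. The point operator is treated in the same way. There the Taylor remainder at $c+u$ is $O(\|u\|^s)$ for all $u\in\mathbb R^d$, because $q$ and $q\gamma$ are bounded outside $\cU_c$.

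The maps $f\mapsto[f]$ and $f\mapsto\nu(f)$ are bounded on $L_2(Q)$ and on $L_\infty$. Hence all targets are bounded, and the second half of \eqref{eq:res} holds. Since $\nu(q_c)=\pi_c$, the means of $R_{j,1}$ and $R_{j,2}$ are, up to $O(\delta_j\|f\|)$,
\[
\begin{array}{lll}
\text{Pass 1:}&\int\pi_{a'}f(\alpha_{a'}-g)\,dQ,&\int f(1-\pi_{a'}g)\,dQ,\\[3pt]
\text{Pass 2:}&\int q_af(\gamma_a-g)\,dQ,&\int([f][\alpha^\dagger]-q_afg)\,dQ,\\[3pt]
\text{Pass 3:}&\int\pi_{a'}f(\eta^\dagger-g)\,dQ,&\int f(k_*-\pi_{a'}g)\,dQ.
\end{array}
\]
Because $\int[f][\alpha^\dagger]\,dQ=\int q_afw^\dagger\,dQ$, each equals $\langle f,g_\iota^*-g\rangle_\varrho$.
\end{proof}

In the next two lemmas we condition on all earlier passes, so the targets and candidates are fixed.

\begin{lemma}\label{lem:test}
For every test $(j,\iota,z,u,u')$, with forecast symbols evaluated at round $i$,
\begin{equation}\label{eq:test}
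\E\big|\av\langle u-u',g_\iota^*-g_{\iota,i}\rangle_\varrho\big|\lesssim2^z\,\E\av\|u-u'\|^2+2^{-z}\delta_j^2(1+|z|2^{-j}).
\end{equation}
Moreover, for every $j\le J$ and $u\in\cG_j$,
\begin{equation}\label{eq:mse}
\E\av\|g_\iota^*-g_{\iota,i}\|^2\lesssim\|g_\iota^*-u\|^2+\delta_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\E_i$ be expectation given the rounds before $i$. For a test $\tau$ put $I_{\tau,i}=\langle f_\tau,g_\iota^*-g_{\iota,i}\rangle_\varrho$ and $S_{\tau,i}=\|f_\tau\|^2+\delta_j^2$. Use \eqref{eq:res}, the bound $\delta_j\|f_\tau\|\le S_{\tau,i}/2$, and the fact that $|f_\tau|$, $\delta_j$ and $b_j$ are at most one. This gives
\begin{gather}
\frac{b_j^d}6\Big(\frac{I_{\tau,i}}\Lambda-\frac{3S_{\tau,i}}2\Big)\le\E_iZ_{\tau,i}\le\frac{b_j^d}6\Big(\frac{I_{\tau,i}}\Lambda-\frac{S_{\tau,i}}2\Big),\label{eq:m1}\\
\E_iZ_{\tau,i}^2\le\frac{b_j^{2d}}{12}\big(b_j^{-d}\|f_\tau\|^2+\|f_\tau\|^2+\delta_j^2\big)\le\frac{b_j^dS_{\tau,i}}6.\label{eq:m2}
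\end{gather}
For every real $y$, $\exp(y-y^2/2)\le1+y+y^2/2$. Indeed, $y-y^2/2\le\log(1+y)$ for $y\ge0$, and $e^y\le1+y+y^2/2$ for $y\le0$. Hence $\E_iW_{\tau,i}\le W_{\tau,i-1}\{1+b_j^dI_{\tau,i}/(6\Lambda)\}$. The total weight $W_i=\sum_\tau W_{\tau,i}$ therefore satisfies
\[
\E_iW_i\le W_{i-1}+\frac1{6\Lambda}\sum_{\iota=1}^2\int(g_\iota^*-g_{\iota,i})\,\Phi_\iota\,\varrho\,dQ\le W_{i-1},
\]
by \eqref{eq:vi} with $y=g_\iota^*$. Thus $\E W_{n_0}\le1$.

Now fix $\tau$. Since $\log W_{\tau,n_0}\le W_{n_0}$,
\[
\sum_iZ_{\tau,i}\le W_{n_0}+\log(1/W_{\tau,0})+\tfrac12\sum_iZ_{\tau,i}^2,\qquad\log(1/W_{\tau,0})\lesssim2^j+|z|.
\]
The martingale $\sum_i(Z_{\tau,i}-\E_iZ_{\tau,i})$ has mean absolute value at most $(\sum_i\E Z_{\tau,i}^2)^{1/2}\le1+\sum_i\E Z_{\tau,i}^2$. The lower bound in \eqref{eq:m1}, together with \eqref{eq:m2} and the identity $(n_0b_j^d)^{-1}=2^{-j}\delta_j^2$, now gives
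\[
\E(\av I_{\tau,i})_+\lesssim\E\av\|f_\tau\|^2+\delta_j^2(1+|z|2^{-j}).
\]
The test with $u$ and $u'$ exchanged bounds the negative part. Clipping changes a number $y$ by at most $y^2$ and does not increase $|y|$. Since $(g_\iota^*-g_{\iota,i})\varrho$ is bounded, we may replace $f_\tau$ by $2^z(u-u')$ on both sides. Division by $2^z$ proves \eqref{eq:test}.

Let $\rho^2$ be the left side of \eqref{eq:mse} and $\epsilon=\|g_\iota^*-u\|$. Apply \eqref{eq:test} with $u'$ equal to the forecast $g_{\iota,i}$, and use
\[
2\langle u-g_{\iota,i},g_\iota^*-g_{\iota,i}\rangle_\varrho\ge\|g_\iota^*-g_{\iota,i}\|_\varrho^2-\|g_\iota^*-u\|_\varrho^2 .
\]
We obtain $\rho^2\le C\{\epsilon^2+2^z(\rho^2+\epsilon^2)+2^{-z}(1+|z|)\delta_j^2\}$. Take $z=-z_0$, for a constant positive integer $z_0$ with $C2^{-z_0}\le1/2$. This test is available if $J\ge z_0$. If $J<z_0$, then $\delta_0$ is bounded below and \eqref{eq:mse} is trivial.
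\end{proof}

\begin{lemma}\label{lem:prod}
Suppose that both targets are within $O(\delta_{j_2})$ of $\cG_{j_2}$, and that one of them is within $O(e_j)$ of $\cG_j$ for all $j_1\le j<j_2$. Then
\[
\E\big|\av\langle g_1^*-g_{1,i},g_2^*-g_{2,i}\rangle_\varrho\big|\lesssim\Delta+\delta_0\delta_{j_2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mse}, both mean squared errors are $O(\delta_{j_2}^2)$. If $j_1=j_2$, the Cauchy--Schwarz inequality finishes the proof. Otherwise, by symmetry, choose $u_j\in\cG_j$ with $\|u_j-g_1^*\|\lesssim e_j$ and write
\[
g_1^*-g_{1,i}=(u_{j_1}-g_{1,i})+\sum_{j=j_1}^{j_2-2}(u_{j+1}-u_j)+(g_1^*-u_{j_2-1}).
\]
We pair each term with $g_2^*-g_{2,i}$.

The first term has mean squared norm $O(\delta_{j_1}^2)$, by \eqref{eq:mse} at level $j_1$. By \eqref{eq:test} with $\iota=2$ and $z=0$, it contributes $O(\delta_{j_1}^2)$. The last term contributes $O(e_{j_2-1}\delta_{j_2})=O(\Delta)$, by the Cauchy--Schwarz inequality.

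For the $j$th increment, use \eqref{eq:test} at level $j+1$ with $z=\min\{J,\lfloor\log_2(\delta_j/e_j)\rfloor\}\ge0$, taking $z=J$ if $e_j=0$. Then $2^ze_j^2\le\delta_je_j$, $2^{-z}\le2e_j/\delta_j+2^{-j}$ and $z2^{-z}\le1$. The contribution is $O(\delta_je_j+2^{-j}\delta_j^2)$. Finally, Lemma~\ref{lem:lev}(a) gives $2^{-j}\delta_j\le\delta_0$ and $\sum_{j<j_2}\delta_j\lesssim\delta_{j_2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a fold and drop its index.

\medskip\noindent\textbf{Errors of the three passes.} On the stated ranges, the formulas for the candidates are Lipschitz maps in $L_2(Q)$, and they return the targets when the true functions are inserted. Whatever the earlier passes produced, the distances from $\gamma_a,w^\dagger,\eta^\dagger,v$ to their level-$j$ candidates are therefore at most constant multiples of
\[
\varepsilon_{\gamma,j},\qquad\varepsilon_{\alpha,j}+\varepsilon_{\lambda,j},\qquad\varepsilon_{\alpha,j},\qquad\varepsilon_{\lambda,j},
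\]
respectively. In each of Passes 2 and 3, one of the two bounds does not involve the slow nuisance function. By Lemma~\ref{lem:lev}(b,c), Lemma~\ref{lem:prod} applies to both passes.

By \eqref{eq:mse} and Jensen's inequality, the errors $\tilde\alpha-\alpha_{a'}$, $\tilde\lambda-\lambda_{a'}$ and $\bar\gamma-\gamma_a$ all have mean squared norm $O(\delta_{j_2}^2)$. Two of them have mean squared norm $O(\delta_{j_1}^2)$, because two approximation errors at level $j_1$ are at most $e_{j_1}$. We also have
\begin{equation}\label{eq:dag}
\alpha^\dagger-\alpha_{a'}=\pi_{a'}(\tilde\lambda-\lambda_{a'})(\alpha_{a'}-\tilde\alpha).
\end{equation}
Thus $\|w^\dagger-w\|\lesssim\|\tilde\alpha-\alpha_{a'}\|$, and clearly $\|\eta^\dagger-\eta\|\lesssim\|\bar\gamma-\gamma_a\|$. Since all forecasts are bounded, it follows that
\begin{equation}\label{eq:diff}
\hat\varphi-\varphi=\cK^a(f_1+Yf_2)+\cK^{a'}f_3+f_4(X),\qquad\E\|f_l\|^2\lesssim\delta_{j_2}^2\quad(l=1,\dots,4),
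\end{equation}
for functions $f_l$ determined by the training folds.

\medskip\noindent\textbf{The remainder.} For a score of the form in \eqref{eq:diff}, let $\mathcal M$ denote its mean given the training folds, with each $\E\cK^cF$ replaced by the integral in Lemma~\ref{lem:ker}. Then $\mathcal M\varphi=\int[\gamma_a][\alpha_{a'}]\,dQ$, and
\[
\mathcal M\hat\varphi=\av\Big\{\langle\hat w_i,\gamma_a-\hat\gamma_i\rangle_{q_a}+\langle\hat v_i,\eta^\dagger-\hat\eta_i\rangle_{\pi_{a'}}+\int k_*\hat\eta_i\,dQ\Big\}.
\]
Use $q_aw^\dagger=k_*[\alpha^\dagger]$, $\pi_{a'}v=k_*$ and $\int k_*\eta^\dagger dQ=\int[\bar\gamma][\alpha_{a'}]\,dQ$. They give
\begin{align*}
\mathcal M\hat\varphi-\mathcal M\varphi={}&\av\langle\hat w_i-w^\dagger,\gamma_a-\hat\gamma_i\rangle_{q_a}+\av\langle\hat v_i-v,\eta^\dagger-\hat\eta_i\rangle_{\pi_{a'}}\\
&+\int[\alpha^\dagger-\alpha_{a'}][\gamma_a-\bar\gamma]\,dQ .
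\end{align*}
The first two terms have mean absolute value $O(\Delta+\delta_0\delta_{j_2})$, by Lemma~\ref{lem:prod}. By \eqref{eq:dag}, the third is an integral of a product of the three errors. Bound the least accurate one by a constant and apply the Cauchy--Schwarz inequality to the other two. This gives $O(\delta_{j_1}^2)$.

By \eqref{eq:diff} and Lemma~\ref{lem:ker}, the conditional mean of $\hat\varphi-\varphi$ differs from $\mathcal M(\hat\varphi-\varphi)$ by $O(h^s\delta_{j_2})$ in $L_1$. The average of $\hat\varphi-\varphi$ over the fold differs from its conditional mean by $O(N^{-1/2}\delta_{j_2})$ in $L_2$. Also $\delta_0\lesssim N^{-1/2}+h^s$. In the window version this follows from \eqref{eq:min}. In the point version it follows from $n^{-\kappa}\le\max(N^{-1/2},h^\beta)$ and $\beta\ge s$. Averaging over the folds proves \eqref{eq:main}. Markov's inequality then gives the asymptotic representation.

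\medskip\noindent\textbf{Calculation of the bias.} In the window version, Lemma~\ref{lem:ker} gives
\[
\E\varphi=\mathcal M\varphi=\iint K_h(t)K_h(t')\,\psi_0(a+t,a'+t')\,dt\,dt' .
\]
In the point version,
\[
\E\varphi-\psi_0=\iiint K_h(t)\big\{w\,q(a+t)(\gamma(a+t)-\gamma(a))+\lambda(a')(\gamma(a)-\eta_0)\,q(a'+t)\big\}\,dt\,d\nu\,d\mu,
\]
and the expression in braces integrates to zero over $m$ at $t=0$. In both cases Taylor's theorem and Assumption~\ref{as:ker} give $|\E\varphi-\psi_0|\lesssim h^s$. For $s=2$, under the stated differentiability, dominated convergence gives $\E\varphi=\psi_0+h^2B+o(h^2)$. The last term is negligible because $Nh^4=O(1)$.

\medskip\noindent\textbf{Calculation of the variance.} Lemma~\ref{lem:ker} gives $\E\varphi^2\lesssim h^{-d}$. Let $\varphi_1$ and $\varphi_2$ be the first two terms of \eqref{eq:phi}; the third is bounded. The substitution $A=a+hu$ gives $h^d\E\varphi_1^2=\int\prod_lk(u_l)^2\,\Psi_h(u)\,du$, where, on the support of the kernel,
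\[
\Psi_h(u)=\iint\frac{[\alpha_{a'}]^2\sigma^2(a+hu)}{q(a+hu)}\,d\nu\,d\mu
\]
in the window version, and
\[
\Psi_h(u)=\iint w^2q(a+hu)\big\{\sigma^2(a+hu)+(\gamma(a+hu)-\gamma(a))^2\big\}\,d\nu\,d\mu
\]
in the point version. The functions $\lambda=1/\nu(q)$ and $\alpha=\lambda q$ inherit the Lebesgue points of $q$. By Assumption~\ref{as:clt}, $[\alpha_{a'}]\to\alpha(a')$ and $[\gamma_a]\to\gamma(a)$ in $L_2$. Hence the bounded function $\Psi_h$ converges in measure on bounded sets to $\iint\alpha(a')^2\sigma^2(a)/q(a)\,d\nu\,d\mu$. Dominated convergence yields the first term of \eqref{eq:V}. The same argument at $a'$ shows that $h^d\E\varphi_2^2$ tends to the second term.

In $\E\varphi_1\varphi_2$ we may replace $\varphi_1$ by $\E[\varphi_1\mid A,M,X]$. This is zero in the window version. In the point version its second moment is $o(h^{-d})$, by the calculation above without $\sigma^2$. Therefore $h^d\E\varphi^2\to V$, and $h^d\operatorname{var}\varphi\to V$.

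\medskip\noindent\textbf{Asymptotic normality.} Assumption~\ref{as:clt} gives $\E|\varphi|^3\lesssim h^{-2d}$. Hence
\[
n(h^d/n)^{3/2}\,\E|\varphi-\E\varphi|^3\lesssim N^{-1/2}\to0,
\]
and Lyapunov's theorem applies if $V>0$. If $V=0$, Chebyshev's inequality suffices.

By the von Bahr--Esseen inequality, the centered sample mean of $h^d\varphi^2$ has absolute moment of order $3/2$ at most $Cn^{-1/2}h^{3d/2}\E|\varphi|^3\lesssim N^{-1/2}$. So the sample mean of $h^d\varphi^2$ tends to $V$ in probability. By \eqref{eq:diff}, the sample mean of $h^d(\hat\varphi-\varphi)^2$ is $O_p(\delta_{j_2}^2)$. Also $h^d\hat\psi^2=o_p(1)$. The triangle inequality in the empirical $L_2$ norm gives $\widehat V\to V$.\qed

\subsection{Proof of Proposition~\ref{prop:old}}

Under Assumption~3 of \citet{xu}, $\alpha$ is bounded above and away from zero, so the dominating measure of $M$ is finite and can be normalized. Their $L_2$ norms are then equivalent to ours. Since $q(t,m,x)=f(t\mid m,x)f(m\mid x)$, the functions $q$, $q\gamma$, $\alpha$ and $\psi_0$ have three bounded derivatives in the treatment. Their Assumptions 2, 3 and 6 thus imply our Assumptions \ref{as:reg}, \ref{as:ker}, \ref{as:rate}.1 and \ref{as:clt} for large $n$.

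Clipping does not increase the errors of the estimates. Their Assumptions 4 and 5 hold for every pair of treatment values, so $\bar e_0=o_p(1)$ and $e_0\bar e_0=o_p(N^{-1/2})$. Moreover $\delta_0^2=n_0^{-4/(4+d)}=O(N^{-1})$. Lemma~\ref{lem:lev}(e) with $j=0$ gives Assumption~\ref{as:rate}.2 in probability. Apply the preceding proof to each fold conditionally on its working models, and use the conditional Markov inequality.\qed

\subsection{Proof of Proposition~\ref{prop:mr}}

The rational step functions are dense in $L_2(\nu\otimes\mu)$, and those of $x$ alone are dense in $L_2(\mu)$. By Assumption~\ref{as:clt}, $\|\theta_c-\theta(c)\|\to0$ for each function that has to be approximated. We may take $\varepsilon_{\theta,j}$ to be the exact distances. Given $\epsilon>0$, there is then a fixed $j$ with $\limsup_n\bar e_j\le\epsilon$. For this $j$ we have $\delta_j\to0$. By Lemma~\ref{lem:lev}(e), $\delta_{j_2}\to0$.

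Since $e_j\lesssim2^{-j/p}$, Lemma~\ref{lem:lev}(d) gives
\[
\Delta\lesssim\delta_0^2+\sum_{j\le J}\delta_j\min(\delta_j,2^{-j/p}).
\]
The right side increases with each $\delta_j$, so we may substitute either term of \eqref{eq:min}.

If $\beta\le s/2$, we are in the window version and $p<2$. Substitute $\delta_j\lesssim(2^j/N)^{1/2}$. The terms increase and then decrease geometrically, so $\Delta\lesssim N^{-2/(2+p)}=o(N^{-1/2})$.

If $\beta>s/2$, substitute $\delta_j\le(2^j/n_0)^\kappa$ and use $2^J\le n_0$. The terms increase geometrically up to order $n^{-2/(p+1/\kappa)}$. After that they decrease geometrically if $p\kappa<1$, and are $O(n^{-1/p})$ otherwise. Thus
\[
\Delta\lesssim n^{-2/(p+2+d/\beta)}+n^{-1/p}\log n .
\]
Because $p<2+2d/s-d/\beta\le2+d/s$, both terms are $o(n^{-s/(2s+d)})$. Finally, $Nh^{2s}=O(1)$ implies $n^{-s/(2s+d)}=O(N^{-1/2})$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

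Part 1 follows from the first three bounds in Theorem~\ref{thm:main}. For part 2, fix $h\in[n_0^{-1/d},1]$ and use \eqref{eq:delta} with $r=h$. Call a number $\epsilon$ \emph{a lower bound} if, for some working models, every estimator has error at least a constant multiple of $\epsilon$ with probability at least $1/4$ under some law in $\mathcal P(\cF)$.

\begin{lemma}\label{lem:low}
Let $\theta\ne\theta'$ be two nuisance functions. Suppose that $u_j,u_j'\in[0,\delta_j]$, $0\le j\le J$, satisfy $\sum_{i\ge j}u_i\lesssim\varepsilon_{\theta,j}$ and $\sum_{i\ge j}u_i'\lesssim\varepsilon_{\theta',j}$ for all $j$. Then $\min\{h^s,\sum_ju_ju_j'\}$ is a lower bound.
\end{lemma}

\begin{proof}
Shrink the $u_j$ by a common factor, if necessary, so that $\sum_ju_ju_j'$ equals the stated minimum. Then multiply all $u_j$ and $u_j'$ by a small constant $c_0$.

\emph{The laws.} Let $X$ be uniform on $[0,1]$, let $M,Y\in\{-1,1\}$ with $\nu$ uniform, and let $\pi_0$ be the uniform density on $\cU_a\cup\cU_{a'}$. Divide $[0,1]$ into $4n^2$ equal cells. A \emph{pattern} is a function $\xi:[0,1]\to\{-1,1\}$ that is constant on each half of each cell, with opposite signs on the two halves. Thus $\int\xi\,d\mu=0$.

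Fix a smooth function $\phi$, supported in $[-1,1]^d$ and equal to one near zero, with $|\phi|\le1$ and $\int\phi=0$. For a center $c$, put $\phi_j(t)=\phi((t-c)/b_j)$. Given patterns $\xi_0,\dots,\xi_J$, define
\[
U(t,x)=\sum_ju_j\xi_j(x)\phi_j(t),\qquad U'(t,x)=\sum_ju_j'\xi_j(x)\phi_j(t),\qquad S(t)=\sum_ju_ju_j'\phi_j(t)^2 .
\]
All three are $O(c_0)$, since $\sum_j\delta_j\lesssim1$. The lemma is symmetric in $\theta$ and $\theta'$, so three cases suffice. For a sign $\varsigma$, define a law by
\[
\begin{array}{c|cccc}
(\theta,\theta')&c&\pi&\alpha&\gamma\\\hline
(\gamma,\lambda)&a&\pi_0(1+U')&1&\varsigma(U-S)\\
(\gamma,\alpha)&a&\pi_0&1+mU'&\varsigma(mU-S)\\
(\alpha,\lambda)&a'&\pi_0(1+U')&1+\varsigma m(U-S)&m/2
\end{array}
\]
For small $c_0$ these are probability laws, with joint densities bounded above and away from zero. On $\cU_a\times\cU_{a'}$, the surface $\psi_0(t,t')$ equals $-\varsigma S(t)$ in the first two cases and $-\varsigma S(t')/2$ in the third. It does not depend on the patterns. Its two values at $(a,a')$ differ by at least $S(c)=\sum_ju_ju_j'$.

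\emph{Smoothness.} Since $b_j\ge h$, the H\"older norm of order $s$ of $S$ is $O(h^{-s}\sum_ju_ju_j')=O(c_0)$. Now let $\beta>0$, and let $F$ be $U$, $U'$ or $S$, as a function of $t$. The levels with $b_j=h$ share one bump, and their amplitudes sum to $O(c_0h^\beta)$ by Lemma~\ref{lem:lev}(a). The other widths grow geometrically and have amplitudes at most $c_0b_j^\beta$. Derivatives of $\phi_j$ vanish unless $\|t-c\|\asymp b_j$, and at each $t$ this happens for boundedly many distinct widths. Hence
\[
|\partial^lF(t)|\lesssim c_0\|t-c\|^{\beta-|l|}\qquad(1\le|l|\le\lceil\beta\rceil,\ t\ne c).
\]
Take $|l|=\lceil\beta\rceil-1$ and $\beta'=\beta-|l|$. If $\|t-t'\|\le\|t-c\|/2$, the mean value theorem gives $|\partial^lF(t)-\partial^lF(t')|\lesssim c_0\|t-t'\|^{\beta'}$. Otherwise both points are within $3\|t-t'\|$ of $c$. The same bound then follows from $|\partial^lF(t)-\partial^lF(c)|\lesssim c_0\|t-c\|^{\beta'}$, obtained by integration along a ray. So $F$ has H\"older norm of order $\beta$ equal to $O(c_0)$. The functions $q$ and $q\gamma$ are polynomials in $U,U',S$, and Assumption~\ref{as:reg} follows.

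\emph{Uniform patterns.} In each case the joint density is a fixed density multiplied by
\[
(1+z_1U')\{1+\varsigma z_2(z_1U-S)\},
\]
where $(z_1,z_2)$ is $(1,y)$, $(m,y)$ or $(1,m)$. Let the patterns be independent and uniformly distributed. Then $U$ and $U'$ average to zero and $UU'$ averages to $S$, so this factor averages to one. Signs in different cells are independent. Hence the two mixtures of $n$-fold products, for $\varsigma=\pm1$, agree on the event that $X_1,\dots,X_n$ fall in different cells. Their total variation distance is at most $1/8$.

\emph{Codebooks.} Independently for each $j$, draw $D_j=\lceil\exp(2^{j+3})\rceil$ independent uniform patterns. We replace the uniform law of $\xi_j$ by the uniform law on this codebook, one level at a time.

Fix $\varsigma$ and all patterns except the $j$th. Let $P_\xi$ be the law with $\xi_j=\xi$, and let $P_*$ be the law with $\xi_j$ replaced by zero and $S$ unchanged. Their densities differ by $O(c_0\delta_j)$ on a set of probability $O(b_j^d)$ and agree elsewhere. For small $c_0$,
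\[
\chi^2(P_\xi,P_*)\le Cc_0^2\delta_j^2b_j^d\le2^j/n .
\]
Thus $dP_\xi^n/dP_*^n$ has second moment at most $\exp(2^j)$ under $P_*^n$. Its average over the codebook differs from its average over all patterns by a function with expected squared $L_2(P_*^n)$ norm at most $\exp(2^j)/D_j\le\exp(-7\cdot2^j)$. The expected total variation distance is therefore at most $\frac12\exp(-3.5\cdot2^j)$. By convexity this bound remains valid after averaging over the other patterns, whose laws are independent of the $j$th codebook. The sum over all levels and both signs is below $0.04$. We can therefore fix codebooks for which the two mixtures are within total variation distance $1/2$.

\emph{Working models.} Form the nuisance functions with only the terms $i<j$ kept in $U$ and $U'$, and with $S$ unchanged. Let $\cF_{\theta,j}$ contain these functions, recentered at $a$ and at $a'$, for all codebook patterns and both signs, together with the members of lower levels. Do the same for the other two nuisance functions. The logarithm of the size is at most $\log\{4(j+1)\}+\sum_{i<j}\log D_i\le11\cdot2^j$. The sup-norm errors for $\theta$ and $\theta'$ are $O(\sum_{i\ge j}u_i)$ and $O(\sum_{i\ge j}u_i')$, and the third error is zero. For small $c_0$, all laws in the two mixtures thus belong to $\mathcal P(\cF)$.

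An estimate with error below $S(c)/2$ identifies $\varsigma$. Every test between the two mixtures has average error probability at least $1/4$. This proves the lemma.
\end{proof}

We now treat the three terms of $N^{-1/2}+\Delta(h)$.

First take $\pi=\pi_0$, $\alpha=1$ and $\gamma=\pm c_0\min(h^s,N^{-1/2})\phi((t-a)/h)$, with all these functions in the working models. The two sample laws have Kullback--Leibler divergence $O(c_0^2)$. By Pinsker's inequality, $\min(h^s,N^{-1/2})$ is a lower bound.

Next consider $\delta_{j_1}^2$. If $j_1=0$, it is $O(N^{-1/2})$. If $j_1>0$, two nuisance functions have errors above $\delta_{j_1-1}$ at level $j_1-1$. Apply Lemma~\ref{lem:low} to them with $u_{j_1-1}=u'_{j_1-1}=\delta_{j_1-1}$ and all other amplitudes zero. So $\min(h^s,\delta_{j_1}^2)$ is a lower bound.

Finally let $j_1<j_2$, and let $\theta'$ be the slow nuisance function. In this paragraph all sums are over $j_1\le j<j_2$. By Lemma~\ref{lem:lev}(c), one of the other two, $\theta$, has $\sum\delta_j\varepsilon_{\theta,j}\ge\frac12\sum\delta_je_j$. On this range take $u_j'=\delta_j$ and $u_j=\varepsilon_{\theta,j}-\varepsilon_{\theta,j+1}$, except that $u_{j_2-1}=\varepsilon_{\theta,j_2-1}$. Set all other amplitudes to zero. The conditions of Lemma~\ref{lem:low} hold, since $u_j\le e_j\le\delta_j$ and $\sum\delta_j\lesssim\delta_{j_2-1}<\varepsilon_{\theta',j_2-1}$. Moreover,
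\[
\sum_j\delta_j\varepsilon_{\theta,j}=\sum_iu_i\sum_{j\le i}\delta_j\lesssim\sum_iu_iu_i' .
\]

Taking the largest of the three terms, we conclude that, for every $h\in[n_0^{-1/d},1]$,
\begin{equation}\label{eq:each}
\min\{h^s,\Gamma(h)\}\ \text{ is a lower bound, where }\Gamma(h)=(nh^d)^{-1/2}+\Delta(h).
\end{equation}
Let $h$ be the largest number of the form $2^{-i}$ in this range with $h^s\le\Gamma(h)$. It exists for large $n$, because $\Gamma$ is bounded below at the smallest number of this form in the range. If $h=1$, then $\mathcal R_n\lesssim1=h^s$. Otherwise $\Gamma(2h)<(2h)^s$, so $\mathcal R_n\le2(2h)^s$. In both cases \eqref{eq:each} shows that $\mathcal R_n$ is a lower bound.\qed

\subsection{Proof of Proposition~\ref{prop:exp}}

Put $\epsilon=n_0^{-1/D}$, $h=\epsilon^{1/s}$ and $y_0=p/(p+\bar p)$. Let $\Xi(y)$ be the expression maximized over $y$ in the definition of $D$. Since $D\ge2+d/s$, we have $(n_0h^d)^{-1/2}\le\epsilon$, with equality if $D=2+d/s$. By \eqref{eq:min}, for $y\ge0$,
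\begin{equation}\label{eq:iff}
\delta_j\ge\epsilon^y\quad\Longleftrightarrow\quad2^j\ge\epsilon^{-(1-y)p-\{D-\Xi(y)\}} .
\end{equation}

For the upper bound, write $\delta_j=\epsilon^y$. If $y\ge1/2$, then $T_j\le\epsilon$. If $y_0\le y<1/2$, then \eqref{eq:iff} gives $e_j\lesssim\epsilon^{1-y}$, so $T_j\lesssim\epsilon$. If $y<y_0$, then \eqref{eq:iff} at $y_0$ gives $e_j\lesssim\epsilon^{1-y_0}$ and $\bar e_j\lesssim\epsilon^{y_0}$, so again $T_j\lesssim\epsilon$. Lemma~\ref{lem:lev}(d) and $J\lesssim\log n$ yield $\mathcal R_n\lesssim\epsilon\log n$.

For the lower bound, suppose that $D=\Xi(y)$ for some $y\in[y_0,1/2]$. Let $j\le J$ be the first level with $\delta_j\ge\epsilon^y/2$. Either $j=0$, or \eqref{eq:iff} applies at level $j-1$. In both cases $2^j\lesssim\epsilon^{-(1-y)p}$. Hence $e_j\gtrsim\epsilon^{1-y}$ and $\bar e_j\gtrsim\epsilon^y$, so $\Delta(h)\gtrsim T_j\gtrsim\epsilon$. If instead $D=2+d/s$, then $(nh^d)^{-1/2}\asymp\epsilon$. Either way $\min\{h^s,\Gamma(h)\}\gtrsim\epsilon$. Comparing \eqref{eq:each} with part 1 of Theorem~\ref{thm:minimax} gives $\mathcal R_n\gtrsim\epsilon$.

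Finally let $\bar p=\infty$. The function $\Xi$ is piecewise linear, so its maximum is at $0$, at $1/2$, or at $\beta/s$ if $\beta\le s/2$. The inequality $\Xi(1/2)\le2+d/s$ is equivalent to $p\le p^*$. When $\beta\le s/2$, the inequality $\Xi(\beta/s)\le2+d/s$ is equivalent to $p\le2=p^*$. When $\beta>0$, we have $\Xi(0)=p$, and $p^*\le2+d/s$. Thus $D=2+d/s$ exactly when $p\le p^*$.\qed

\end{document}
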